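\documentclass{elsarticle}
\usepackage{amsmath, amsthm, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cm}{\mathsf{c}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{property}{Property}

\begin{document}

\begin{frontmatter}
\title{A Short Proof that Power Mean Fusion is Weakly Conservative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Distributed Data Fusion, Opinion Pools, Minimum Volume Sets, Conservativeness
\end{keyword}

\begin{abstract}
When sensors share an unknown amount of information, their probability density functions (PDFs) are often combined by averaging. Lubold and Taylor defined weak conservativeness in terms of minimum volume sets, and showed that the linear, log-linear and power mean pools are weakly conservative with respect to optimal Bayesian fusion. We give one short proof for all of these rules. The only fact it uses about the averaging is that a mean lies between its smallest and largest arguments. The only structural fact it uses about minimum volume sets follows from a single exchange. The original proof relies on two regularity properties that are not among its listed assumptions. We assume the same two, and show by counter-example that the result is false if either is omitted. Our proof also applies to every rule bounded below by a positive multiple of the smallest input, and it does not require the factors of the inputs to be normalizable.
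\end{abstract}
\end{frontmatter}

\section{Introduction}
Bayesian fusion of several probability density functions (PDFs) requires knowing what information they have in common. In a distributed system this is seldom known, so the inputs are averaged instead. One then wants some assurance that the average does not claim more certainty than the data justify. The following example shows the kind of assurance that is meant.

\begin{example}
\normalfont
Several stations track a drifting vessel, and some of their measurements have been relayed from one station to another. Their PDFs are averaged, and a search is planned over the smallest region to which the average gives probability $\alpha$. The plan is safe if the correctly fused PDF, which counts each measurement once, also gives that region probability at least $\alpha$.
\end{example}

Lubold and Taylor \cite{LT} call a fused PDF \emph{weakly conservative} when this guarantee, and a companion guarantee for the regions of the correct PDF, hold for all $\alpha$ near one. Their main result is that every power mean pool has this property. We address two questions about it.

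\textbf{Question \#1:} Which assumptions on the PDFs does the result depend on?

\textbf{Question \#2:} How little do we need to know about the fusion rule, and about minimum volume sets, to prove it?

\subsection{Prior work on conservative fusion}
For Gaussian PDFs, conservativeness is usually expressed by comparing covariance matrices \cite{JU}. Definitions for general PDFs based on entropy appear in \cite{AS,BJA}. Power means are studied as fusion rules in \cite{TB}.

The only earlier proof of weak conservativeness known to us is that of \cite[Section~4]{LT}, which has three stages. Proposition~2 of that paper gives a sufficient condition in terms of the set $A$ where the fused PDF lies below the true one. Its proof identifies a super-level set as a minimum volume set and then appeals to the nesting of such sets, both facts being quoted from \cite{Garcia}. Proposition~3 verifies the sufficient condition when $A$ is bounded, using the decay of both PDFs. Propositions~4--6 then compute the ratio of the fused PDF to the true PDF for each rule, and argue that it diverges.

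A separate line of work concerns pointwise bounds. The log-linear pool never falls below the smallest input, and this has itself been used as a notion of consistency; see \cite{JBU} and \cite[Section~II-D]{Uney}. The bound we use on the normalizing constant of a power mean appears, for equal weights, in \cite[Section~3.1]{Raz}.

\subsection{Contributions}
We keep from \cite{LT} the set $A$, a lower bound for the fused PDF on $A$, and the step of passing to complements. Two changes shorten the rest.

First, the pointwise bound by the smallest input is already enough to make $A$ bounded. No ratio has to be computed for any rule, and the sign of the exponent and its limiting values $0$ and $\pm\infty$ need no attention.

Second, we do not construct minimum volume sets that satisfy the required inequalities. We take one that violates them and bound its probability. This removes the level set description, the nesting property and both intermediate propositions, and it treats the two inequalities together. The violation itself lets us measure the set with the fused PDF, so we need neither the decay of the two PDFs nor the full support of the true one.

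Section~\ref{s:def} recalls the definitions. Section~\ref{s:assume} answers Question \#1, Section~\ref{s:main} answers Question \#2, and Section~\ref{s:conc} concludes. The proof of the main result consists of Property~\ref{p:exchange} and Proposition~\ref{p:main}.

\subsection{Notation}
All sets and functions on $\R^m$ are Borel measurable. We write $\lambda$ for Lebesgue measure, which we call volume, and $X^\cm$ for the complement of $X$. The probability measure with PDF $p$ is $P$, and similarly with subscripts.

There are $n\ge2$ input PDFs $p_i$. They and the true PDF $p_t$ are built from a common factor $p_C$ and independent factors $p_{i\setminus C}$, all non-negative:
\begin{equation}
p_i=\frac{1}{\eta_i}\,p_C\,p_{i\setminus C},\qquad
p_t=\frac{1}{\eta_t}\,p_C\prod_{i=1}^n p_{i\setminus C},
\label{eq:model}
\end{equation}
with normalizing constants $\eta_i,\eta_t\in(0,\infty)$. Thus, for every $i$,
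\begin{equation}
p_t=r_i\,p_i,\qquad\text{where}\quad r_i:=\frac{\eta_i}{\eta_t}\prod_{j\ne i}p_{j\setminus C}.
\label{eq:r}
\end{equation}
For weights $\omega_i\ge0$ that sum to one and $q\in[-\infty,\infty]$, the power mean pool is the PDF
\begin{equation}
p_f=\frac{1}{\eta_f}\Bigl(\sum_{i=1}^n\omega_i\,p_i^{\,q}\Bigr)^{1/q}.
\label{eq:power}
\end{equation}
For $q=0$, $-\infty$ and $\infty$, the mean is read as $\prod_i p_i^{\omega_i}$, $\min_i p_i$ and $\max_i p_i$ respectively. The linear pool is the case $q=1$ and the log-linear pool is the case $q=0$. (With a single input we would have $p_f=p_t$, and there would be nothing to prove.)

\section{Definition of Conservativeness}
\label{s:def}
We first recall minimum volume sets and prove the one property of them that we use. We then state the definition of weakly conservative from \cite{LT}.

\subsection{Minimum Volume Sets}
\begin{definition}
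A \emph{minimum volume (MV) set} for a PDF $p$ at level $\alpha\in(0,1]$ is a set $M$ that minimizes $\lambda(M)$ subject to $P(M)\ge\alpha$.
\end{definition}

Such sets exist at every level, as the definitions in \cite{LT} presuppose; the standard construction is recalled in \ref{a:exist}. The next property is a form of the familiar fact that an MV set takes in points of high density first \cite{Garcia}.

\begin{property}
\label{p:exchange}
Let $M$ be an MV set for $p$ and let $\varepsilon>0$. If $p\ge\varepsilon$ on a set $G\subseteq M^\cm$ of positive volume, then $p\ge\varepsilon$ almost everywhere on $M$.
\end{property}
\begin{proof}
Since $P(M)<1$, comparison with a large ball shows that $\lambda(M)$ is finite. If the claim fails, choose $E\subseteq M\cap\{p<\varepsilon\}$ with $0<\lambda(E)\le\lambda(G)$, and then $F\subseteq G$ with $\lambda(F)=P(E)/\varepsilon<\lambda(E)$. Replacing $E$ by $F$ reduces the volume of $M$ and loses no probability, which contradicts minimality.
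\end{proof}

\subsection{Weakly Conservative Definition}
Consider the following conditions on two PDFs $p_f$ and $p_t$. The last two depend on a level $\alpha$.

\begin{condition}
\label{c:1}
The support of $p_f$ contains the support of $p_t$.
\end{condition}
\begin{condition}
\label{c:2}
Every MV set $M$ for $p_t$ at level $\alpha$ satisfies $P_t(M)\ge P_f(M)$.
\end{condition}
\begin{condition}
\label{c:3}
Some MV set $M$ for $p_f$ at level $\alpha$ satisfies $P_t(M)\ge P_f(M)$.
\end{condition}

\begin{definition}
The PDF $p_f$ is \emph{weakly conservative} with respect to (w.r.t.) $p_t$ if Condition~\ref{c:1} holds and there is an $\alpha'<1$ such that Conditions~\ref{c:2} and~\ref{c:3} hold at all levels $\alpha\in[\alpha',1]$.
\end{definition}

We will obtain the inequality in Condition~\ref{c:3} for every MV set, so it does not matter whether these sets are unique.

\section{Comparison with Previous Assumptions}
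\label{s:assume}
The assumptions listed in \cite[Section~4.2]{LT} are that \eqref{eq:model} holds, that the factors are normalizable, and that all PDFs have support $\R^m$. The proofs there treat the following two properties as consequences of that list.
\begin{itemize}
\item[(A1)] Each $p_{i\setminus C}(x)$ tends to $0$ as $\|x\|\to\infty$.
\item[(A2)] The fused PDF $p_f$ is bounded away from $0$ on bounded sets.
\end{itemize}
Property (A1) is invoked in the proof of \cite[Proposition~4]{LT}, and it is the reason the ratios in Propositions~5 and~6 diverge. Property (A2) is the step $\epsilon>0$ in the proof of \cite[Proposition~3]{LT}. Beyond the positivity of $p_f$, that proof and ours both use (A2) on the single set $A=\{p_f<p_t\}$.

Both properties hold for every power mean pool if the factors are positive, continuous and vanish at infinity, as Gaussians, finite Gaussian mixtures and Student's-$t$ PDFs do. They do not follow from the listed assumptions, however, and neither can simply be dropped.

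\begin{proposition}
\label{p:needed}
There are everywhere positive PDFs $p_C$, $p_{1\setminus C}$, $p_{2\setminus C}$ on $\R$ for which (A2) holds but no power mean pool is weakly conservative w.r.t.\ $p_t$. The same is true with (A1) in place of (A2).
\end{proposition}

The counter-examples are given in \ref{a:counter}. They show that the result of \cite{LT} has to be read together with the regularity that its proof uses, so we state (A1) and (A2) explicitly. We assume nothing else about the factors. In particular, they need not be integrable or continuous.

\section{Application to Fusion Rules}
\label{s:main}
The first subsection proves the main result, which contains Propositions~4--6 of \cite{LT}. The second records a further consequence of the same proof.

\subsection{Proving the Fusion Rules are Conservative}

\begin{proposition}
\label{p:main}
Assume \eqref{eq:model}, (A1) and (A2). For all weights and all $q\in[-\infty,\infty]$, the pool $p_f$ in \eqref{eq:power} is weakly conservative w.r.t.\ $p_t$. More generally, this is true of any PDF $p_f$ that satisfies (A2) and $p_f\ge c\min_i p_i$ for some $c>0$.
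\end{proposition}

\begin{proof}
A power mean lies between $\min_i p_i$ and $\max_i p_i\le\sum_i p_i$. Hence $\eta_f\le n$, and \eqref{eq:power} satisfies the lower bound with $c=1/n$.

Let $A=\{p_f<p_t\}$. If $x\in A$ and $p_i$ is the smallest input at $x$, then \eqref{eq:r} gives $c\,p_i(x)\le p_f(x)<r_i(x)\,p_i(x)$, so $r_i(x)>c$. Every $r_i$ vanishes at infinity by (A1), so $A$ is bounded. By (A2), there is an $\varepsilon>0$ with $\varepsilon\le p_f<p_t$ on $A$.

Now let $p$ be either $p_f$ or $p_t$, and suppose that an MV set $M$ for $p$ at level $\alpha$ has $P_t(M)<P_f(M)$. Then $P_t(M^\cm)>P_f(M^\cm)$, so $A\setminus M$ has positive volume. By Property~\ref{p:exchange}, $p\ge\varepsilon$ almost everywhere on $M$. Therefore
\begin{equation}
\alpha\le P(M)\le P_f(M)\le P_f(\{p\ge\varepsilon\})<1,
\label{eq:chain}
\end{equation}
where the last step holds because $\{p\ge\varepsilon\}$ has volume at most $1/\varepsilon$ and $p_f>0$ everywhere. So Conditions~\ref{c:2} and~\ref{c:3} hold at every level that exceeds both $P_f(\{p_t\ge\varepsilon\})$ and $P_f(\{p_f\ge\varepsilon\})$. Condition~\ref{c:1} holds because $p_f>0$.
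\end{proof}

\subsection{A Common Threshold for All Power Means}
In practice the weights are often chosen by optimization, so it is useful to have a threshold that does not depend on them.

\begin{proposition}
\label{p:uniform}
Assume \eqref{eq:model} and (A1), and let each input $p_i$ be bounded away from $0$ on bounded sets. Then one $\alpha'<1$ serves for all weights and all $q$ in \eqref{eq:power}.
\end{proposition}
\begin{proof}
Every pool is at least $u=\frac1n\min_i p_i$, and its set $A$ lies in the bounded set $B=\bigcup_i\{r_i>1/n\}$. We may therefore use the same $\varepsilon$ for all pools, namely any positive lower bound for $u$ on $B$. Fix a ball $D$ of volume $1+1/\varepsilon$. The part of $D$ outside $\{p\ge\varepsilon\}$ has volume at least one, so \eqref{eq:chain} gives $\alpha\le1-\inf_D u$. Any $\alpha'$ strictly between this number and $1$ will do.
\end{proof}

\section{Conclusion}
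\label{s:conc}
The weak conservativeness of power mean fusion rests on two observations. A PDF that dominates a multiple of the smallest input can fall below the true PDF only on a bounded set, and an MV set that omits part of that set has probability bounded away from one. The argument allows the independent factors to be likelihoods that vanish at infinity without being integrable, which is part of an extension proposed in \cite[Section~5]{LT}.

The threshold in Proposition~\ref{p:uniform} still depends on the unknown common information, and it may be very close to one. It would be useful to identify classes of PDFs for which a threshold can be computed from the inputs alone.

\appendix
\section{Proof of Proposition \ref{p:needed}}
\label{a:counter}
\begin{proof}
We first give an example in which (A2) holds. Let $\phi$ be the standard Gaussian PDF. For $k\ge1$, put $a_k=2^k$ and $I_k=[a_k,\,a_k+1/a_k)$. Fix a smooth $\psi\ge0$ that vanishes outside $(0,1)$ and has integral one, and define
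\[
g(x)=\frac{1}{1+x^2}+\sum_{k\ge1}k\,\psi\bigl(a_k(x-a_k)\bigr).
\]
The $k$th term of the sum vanishes outside $I_k$ and has integral $k/a_k$. So $g$ is positive and integrable, and so is $\phi/g\le(1+x^2)\phi$. Take
\[
p_{1\setminus C}=p_{2\setminus C}\propto g,\qquad p_C\propto\phi/g.
\]
Then $p_1=p_2=\phi$, so every power mean pool is $p_f=\phi$, and (A2) holds. The true PDF is $p_t=\phi g/Z$, where $Z=\int\phi g<\infty$.

Up to null sets, $M_k=[-a_k,a_k]$ is the only MV set for $\phi$ at level $\alpha_k=P_f(M_k)$, and $\alpha_k\to1$. The usual Gaussian tail bound, together with $\phi\ge e^{-2}\phi(a_k)$ on $I_k$, gives
\[
P_f(M_k^\cm)\le 2\,\frac{\phi(a_k)}{a_k},\qquad
P_t(M_k^\cm)\ge P_t(I_k)\ge\frac{k}{e^2Z}\,\frac{\phi(a_k)}{a_k}.
\]
Hence Condition~\ref{c:3} fails at $\alpha_k$ whenever $k>2e^2Z$.

To obtain an example in which (A1) holds, we move the intervals $I_k$, whose total length is one, into $[0,1)$. Let $I=\bigcup_k I_k$, and define $\tau:\R\to\R$ as follows. It fixes each $x<0$, translates $I_k$ onto $[1-2^{1-k},\,1-2^{-k})$, and sends each remaining $x\ge0$ to $x+\lambda(I\cap(x,\infty))$. The last rule closes the gaps and maps $[0,\infty)\setminus I$ onto $[1,\infty)$. Thus $\tau$ is a bijection made of countably many translations, and it preserves volume.

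Replace every PDF $p$ of the first example by $p\circ\tau^{-1}$. This preserves positivity and the relations \eqref{eq:model} and \eqref{eq:power}. The new MV sets are the images of the old ones, with the same probabilities, so Condition~\ref{c:3} fails at the same levels. If $|y|>1$, then $x=\tau^{-1}(y)$ lies outside $I$ and within distance one of $y$. Therefore $g(x)=1/(1+x^2)\to0$ as $|y|\to\infty$, which is (A1).
\end{proof}

\section{Existence of MV Sets}
\label{a:exist}
At level $1$, the set $\{p>0\}$ is an MV set. For $0<\alpha<1$, choose $\beta>0$ with $P(\{p>\beta\})\le\alpha\le P(\{p\ge\beta\})$. Form $M$ by adding to $\{p>\beta\}$ enough of $\{p=\beta\}$ to make $P(M)=\alpha$. If $P(X)\ge\alpha$, then
\[
\beta\,\lambda(X\setminus M)\ge P(X\setminus M)\ge P(M\setminus X)\ge\beta\,\lambda(M\setminus X),
\]
so $\lambda(X)\ge\lambda(M)$. Equality forces $p=\beta$ almost everywhere on the symmetric difference of $X$ and $M$, which gives the uniqueness for $\phi$ used in \ref{a:counter}.

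\end{document}
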